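# Accuracy Ceilings and Scaling Laws for Test-Time Compute with Correct-but-Weak Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. showed that a knockout tournament among LLM-generated solutions succeeds with probability tending to one if the judge favors every correct solution over every incorrect one. We ask what can be guaranteed when only *some* correct solutions are favored. These strong solutions are generated with probability at least $p$ and beat each incorrect solution with probability at least $1/2+\gamma$. All other comparisons are arbitrary.

The answer depends on the number $k$ of correct final answers. For $p\le 1/(2k-1)$, the best worst-case accuracy with unlimited compute is exactly $k/(2k-1)$. For $k=1$, the optimal failure probability is exponentially small in the total number $T$ of LLM calls, with an exponent asymptotic to $4p\gamma^2$ for small $\gamma$. For hard open-ended tasks, the optimal accuracy is $1/2-\Theta((p\gamma^2T)^{-1/2})$ over a polynomial range of budgets. Each result comes with a two-stage algorithm and a matching bound for all adaptive algorithms.

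## 1 Introduction

A language model can be made more reliable by sampling several solutions and asking it to compare them. Chen, Pan, Li, Ding and Zhou [1] proved scaling laws for two such methods. Their knockout guarantee assumes that every correct solution tends to beat every incorrect one. Their league guarantee concerns average win rates, and it allows *correct-but-weak* solutions, about which nothing is assumed.

Such solutions are hard to avoid. When only the final answer is graded, a lucky guess supported by faulty reasoning counts as correct, and the judge has no reason to favor it. Chen et al. discuss this effect when they estimate the accuracy of their judge.

**Goal of this work.** We combine the pairwise condition of the knockout with the tolerance of the league. Suppose that the LLM occasionally writes a correct solution that tends to beat every incorrect one. How accurate can any algorithm become, and how quickly?

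**Limitations of existing methods.** A weak correct solution can eliminate a strong one and then lose to an incorrect one. Appendix B gives a three-solution instance with a unique correct answer where this happens. Majority voting and the league converge to the wrong answer, and the accuracy of the knockout comes arbitrarily close to zero infinitely often.

**Main contributions.** We determine the best worst-case accuracy in terms of the number $k$ of correct final answers.

| Setting | Accuracy ceiling | Dependence on the number $T$ of calls |
|---|---|---|
| $k=1$, $p\le 1/2$ | $1$ | optimal failure probability $e^{-(4+o(1))p\gamma^2T}$, as $T\to\infty$ and then $\gamma\to0$ |
| $k<\infty$, $p\le\frac1{2k-1}$ | $\frac{k}{2k-1}$ | within $\delta$ of the ceiling after $O\big(\frac{k}{p\gamma^2}\log\frac1\delta\log\frac1{p\delta}\big)$ calls |
| $k=\infty$ | $\frac{1+p}{2}$ if $1/p$ is an odd integer | optimal accuracy $\frac12-\Theta\big((p\gamma^2T)^{-1/2}\big)$ for small $p$ and $\frac1{p\gamma^2}\le T\le p^{-4/3}$ |

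For tasks with a unique answer, this improves both the assumption and the rate of [1, Theorem 2.3], whose bound is $e^{-\Theta(\sqrt T)}$ when expressed in total calls. A second correct answer already lowers the ceiling to $2/3$.

## 2 A two-stage multi-elimination algorithm

For finite $k$, the algorithm has hyperparameters $N$ and $K$.

1. *Generation.* Sample $N$ candidates, with final answers $a_1,\dots,a_N$. Give each candidate $i$ an empty set $L_i$, which will record the answers it has lost to. Call $i$ *live* while $|L_i|<k$.

2. *Aggregation.* While there are live candidates $i,j$ with $a_i\ne a_j$, $a_j\notin L_i$ and $a_i\notin L_j$, compare them $K$ times. Add the answer of the majority winner to the set of the loser, breaking ties randomly. When no such pair remains, draw an answer from the lottery defined below and return a candidate with that answer.

**Formal notations.** Fix an input problem. An *instance* consists of a generator distribution $\mathcal M_{\rm gen}$, comparison probabilities with $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$, and a hidden set of correct final answers. A solution is correct if its answer is in that set. For an open-ended task, each solution may be its own answer.

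An algorithm adaptively generates and compares candidates, and returns one of them. Each call uses fresh randomness. The algorithm observes only the final answers and the verdicts, and it knows the parameters $p,\gamma,k$ below.

### 2.1 Analysis of success probability

Let $0<p\le1$, $0<\gamma\le1/2$ and $k\in\{1,2,\dots,\infty\}$.

**Assumption 2.1.** At most $k$ final answers are correct. There is a set $\mathcal Y_{\rm cs}$ of correct solutions, called *strong*, such that $\mathcal M_{\rm gen}(\mathcal Y_{\rm cs})\ge p$ and
$$\mathbb P(s\succ y)\ge \tfrac12+\gamma\qquad\text{for every } s\in\mathcal Y_{\rm cs}\text{ and every incorrect } y .$$

The knockout assumption of [1] is the case $k=\infty$ in which every correct solution is strong.

Let $\mathrm{Acc}_k(T)$ be the supremum, over algorithms making at most $T$ calls, of the worst-case success probability under Assumption 2.1. Its limit $\mathrm{Acc}_k(\infty)$ is the *ceiling*.

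**The final lottery.** In a tournament graph, let $D(S)$ be the set of vertices beaten by every member of $S$.

**Lemma 2.2.** For every tournament on $n$ vertices and every $1\le g\le n$, there is a distribution $\sigma$ on the vertices such that $\sigma(D(S))\le\frac12(1-g/n)$ for all sets $S$ of size $g$.

Call an answer *surviving* if it has a live candidate at the end. For such an answer $a$, let $L(a)$ be the intersection of the sets $L_i$ of its live candidates. Any two surviving answers satisfy $b\in L(a)$ or $a\in L(b)$, since otherwise another match could be played.

We can therefore choose a tournament on the surviving answers in which $b$ beats $a$ only if $b\in L(a)$. The final lottery is the distribution of Lemma 2.2 for this tournament and $g=1$. It can be found by linear programming.

**Theorem 2.3.** Under Assumption 2.1 with $k<\infty$, the multi-elimination algorithm satisfies
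$$\mathbb P(\text{success})\ge\frac{k}{2k-1}-(1-p)^N-Ne^{-2K\gamma^2}.$$

The next theorem shows that the leading term is optimal for $p\le1/(2k-1)$.

**Theorem 2.4.** Let $\theta=\max\{p,\,1/(2k-1)\}$, with $\theta=p$ if $k=\infty$. For every odd positive integer $n\le1/\theta$,
$$\frac{1+\theta}{2}\le\mathrm{Acc}_k(\infty)\le\frac{1+1/n}{2}.$$
In particular, the ceiling equals $k/(2k-1)$ whenever $p\le1/(2k-1)$.

The proofs are in Appendix A.1. The upper bound holds even for a judge that never errs between a strong and an incorrect solution.

### 2.2 Analysis of computational efficiency

Every match enlarges one set $L_i$, so there are at most $kN$ matches and $N+kNK$ calls. To come within $\delta$ of $k/(2k-1)$, it is enough that
$$N\ge\frac1p\log\frac2\delta,\qquad K\ge\frac1{2\gamma^2}\log\frac{2N}\delta .$$

## 3 A two-stage ruin-style algorithm

When $k=1$, one of these two logarithms can be removed. In this section $\gamma\le1/4$, which can always be arranged by weakening the assumption.

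**The proposed algorithm.**

1. *Generation.* Sample $N=\lfloor4\gamma^2T/(\sqrt\gamma+4\gamma)\rfloor$ candidates, each with wealth $1$.

2. *Aggregation.* While two remaining candidates have different answers, compare them once. Multiply the wealth of the winner by $1+2\gamma$ and that of the loser by $1-2\gamma$. Remove a candidate when its wealth falls below $e^{-\sqrt\gamma}$. At the end, return any remaining candidate.

The pairing rule is arbitrary, so disjoint pairs can be compared in parallel.

**Analysis of success probability.**

**Theorem 3.1.** Under Assumption 2.1 with $k=1$, the ruin-style algorithm makes at most $T$ calls, and
$$\mathbb P(\text{failure})\le2\exp\Big(-\frac{4p\gamma^2T}{1+6\sqrt\gamma}\Big).$$

**Theorem 3.2.** For $p\le1/2$ and even $T\ge2$,
$$1-\mathrm{Acc}_1(T)\ge\frac{(1-4\gamma^2)^{pT}}{\sqrt{8T}}.$$

The proofs are in Appendix A.2. The ratio of the two exponents tends to one as $\gamma\to0$, uniformly in $p$.

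## 4 A two-stage self-play algorithm

When $k=\infty$, no number of defeats rules a candidate out. We instead seek a random output against which no candidate has a substantial expected advantage. A strong candidate has advantage nearly $1$ against incorrect outputs and at least $-1$ against correct ones. Such an output is therefore correct with probability nearly $1/2$ or more.

Amplifying every match by majority voting would cost a logarithmic factor. The following randomized match avoids this.

**Lemma 4.1.** Let $0<\varepsilon\le10^{-4}$ and $K=\lceil\gamma^{-2}\rceil$. There is a match procedure that returns a score $X$ for a pair $(y,y')$ and has these properties:

- The mean $A(y,y')=\mathbb EX$ is skew-symmetric and lies in $[-1,1]$.
- $A(s,y)\ge1-\varepsilon$ if $s$ is strong and $y$ is incorrect.
- $\mathbb EX^2\le162$ and $|X|\le1/(2\varepsilon)$.
- It uses at most $2K$ comparisons in expectation, and never more than $4K\log(2/\varepsilon)$.

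**The proposed algorithm.** Put $\varepsilon=4/\sqrt{p\gamma^2T}$. If $\varepsilon>10^{-4}$, return a single sample. Otherwise set
$$N=\Big\lceil\frac{\log(1/\varepsilon)}p\Big\rceil,\quad R=\Big\lceil\frac1{p\varepsilon^2}\Big\rceil,\quad \eta_i=\frac{(1+pi)^2}{p\varepsilon^2},\quad b_i=\frac{(1+pi)^4}{p\varepsilon}.$$

1. *Generation.* Sample $y_1,\dots,y_N$ and give them ratings $G_i=-b_i$.

2. *Aggregation.* Repeat the following for $R$ rounds.
   - Find the $\lambda>\max_iG_i$ for which the numbers $\sigma_i=\eta_i/(\lambda-G_i)^2$ sum to one. Put $u_i=\lambda-G_i$ and $\Phi=\sum_i1/u_i$.
   - Independently draw a defender $j\sim\sigma$ and a challenger $i$ with probability $1/(u_i\Phi)$.
   - Obtain a score $X$ for $(y_i,y_j)$ and add $\Phi u_iX$ to $G_i$.

   Return the defender of a uniformly random round. If the run would exceed $3KR$ comparisons, stop and return $y_1$.

**Analysis of success probability.**

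**Theorem 4.2.** There is an absolute constant $C$ such that, under Assumption 2.1 with any $k$, the self-play algorithm makes at most $T$ calls and
$$\mathbb P(\text{success})\ge\frac12-\frac{C}{\sqrt{p\gamma^2T}}.$$

**Theorem 4.3.** There are absolute constants $c,p_0>0$ such that, for $p\le p_0$ and $1/(p\gamma^2)\le T\le p^{-4/3}$,
$$\mathrm{Acc}_\infty(T)\le\frac12-\frac{c}{\sqrt{p\gamma^2T}}.$$
This holds even if generation is free.

The proofs are in Appendices A.3 and A.4.

**Remark 4.4.** The usual bandit lower bound, which hides one slightly better candidate, does not give Theorem 4.3. An algorithm can inspect a small fraction of the candidates and occasionally find the hidden one, which can be enough to lift its accuracy above $1/2$. Our construction hides two things, so that the second can be located only after a constant fraction of the first has been found.

## 5 Related works

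The oracle model and the term "correct-but-weak" come from [1]. The threshold $1/2$ is that of maximal lotteries [2]. For $g=1$, Lemma 2.2 is the standard minimax argument that tournaments have fractional domination number below two (see [3]), with the diagonal term retained.

Beretta et al. [4] eliminate a player after a fixed number of losses in order to find Copeland winners. Section 2 counts losses to distinct answers instead. Grouping a knockout by final answer appears in PairJudge RM [5]. For $k=1$, a strong solution is a noisy analogue of an irrefutable certificate in symmetric alternation [6].

Section 3 uses likelihood-ratio elimination, as in the search for a biased coin [7]. Exponential rates are known when a noisy pointwise test separates good items from bad ones [8, 9]. Without such a gap, infinite-armed bandits lose a factor $\log^2T$ in the exponent [10]. Theorem 3.1 needs neither a pointwise test nor a gap for weak solutions, because every comparison lowers the product of the wealths.

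Section 4 builds on sampled self-play [11, 12], the Tsallis potential [13], non-uniform regret bounds [14] and multilevel randomization [15]. The oscillation in Appendix B is classical [16] and was applied to voting trees in [17].

To our knowledge, the ceilings and the matching rates under Assumption 2.1 are new, as is the construction behind Theorem 4.3.

## 6 Limitations and future work

The results are worst-case statements, and we have run no experiments. Real judges may have fewer preference cycles than our hard instances, and the constants in Section 4 are too large for practice.

Several quantities remain undetermined. Theorem 2.4 gives only two-sided bounds when $1/\theta$ is not an odd integer. We do not claim that the cost in Section 2.2 is optimal. For $k=\infty$, the rate beyond $T=p^{-4/3}$ is open; it must eventually change, since the ceiling exceeds $1/2$.

## Structure of the appendix

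Appendix A proves the results in the order stated. Appendix B gives the instance on which the existing methods fail.

## A Proofs of main theorems

### A.1 Proofs for Section 2

**Proof of Lemma 2.2.** By the minimax theorem, it suffices to respond to an arbitrary distribution over sets $S$ of size $g$. Draw an independent copy $S'$ and a uniform element $y\in S'$.

The sets $D(S)\cap S'$ and $D(S')\cap S$ cannot both be nonempty, since two vertices cannot beat each other. Each has size at most $g-|S\cap S'|$. Moreover,
$$\mathbb E|S\cap S'|=\sum_v\mathbb P(v\in S)^2\ge g^2/n.$$
By symmetry,
$$\mathbb P(y\in D(S))=\frac{\mathbb E|D(S)\cap S'|}{g}\le\frac{g-g^2/n}{2g}.\qquad\square$$

**Proof of Theorem 2.3.** The winner of a match stays live, so the number $n$ of surviving answers is positive. Each has in-degree at most $k-1$ in the final tournament. Thus $n(n-1)/2\le n(k-1)$, that is, $n\le2k-1$.

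Except with probability $(1-p)^N$, there is a strong candidate. Let $s$ be the first one. Two candidates meet at most once, so by Hoeffding's inequality $s$ loses to some incorrect candidate with probability at most $Ne^{-2K\gamma^2}$.

Otherwise $L_s$ contains only correct answers other than $a_s$, so $s$ stays live. Since $L(a_s)\subseteq L_s$, the answer $a_s$ beats every surviving incorrect answer in the final tournament. By Lemma 2.2, the lottery gives these answers total probability at most $\frac12(1-1/n)\le\frac{k-1}{2k-1}$. $\square$

**Proof of Theorem 2.4.** For finite $k$, Theorem 2.3 gives the lower bound $k/(2k-1)$.

To obtain $(1+p)/2$, fix $0<\delta<p$. Generate $N$ candidates, decide every pair by the majority of $K$ comparisons, and use Lemma 2.2 with $g=\lceil(p-\delta)N\rceil$. Except with probability $e^{-2N\delta^2}+N^2e^{-2K\gamma^2}$, some $g$ strong candidates beat all incorrect ones. The lottery then succeeds with probability at least $(1+p-\delta)/2$. Let $K\to\infty$, then $N\to\infty$, then $\delta\to0$.

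For the upper bound, let the generator be uniform on $\mathbb Z_n$, with each solution its own answer. Let $y$ always beat $y+1,\dots,y+(n-1)/2$. For each $s\in\mathbb Z_n$, form an instance in which $s$ is strong and exactly the solutions it beats are incorrect. Assumption 2.1 holds because $1/n\ge p$ and $(n+1)/2\le k$.

An algorithm has the same output distribution on all $n$ instances, and each output is correct in exactly $(n+1)/2$ of them. $\square$

### A.2 Proofs for Section 3

**Proof of Theorem 3.1.** Put $h=\sqrt\gamma\le1/2$. The bound exceeds one if $N=0$, so assume $N\ge1$.

After $t$ comparisons, the product of all wealths, including those of removed candidates, is $(1-4\gamma^2)^t$. Each wealth is at least $e^{-h}(1-2\gamma)\ge e^{-h-3\gamma}$. Hence $4\gamma^2t\le N(h+3\gamma)$, and
$$N+t\le N\,\frac{h+4\gamma}{4\gamma^2}\le T.$$

Condition on the candidates, and suppose that $g$ of them are strong. Let $Z$ be the product of the reciprocal wealths of these $g$ candidates. Since $k=1$, every opponent of a strong candidate is incorrect. A comparison involving a strong candidate therefore multiplies $Z$ by a factor of mean at most
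$$\frac{1/2+\gamma}{1+2\gamma}+\frac{1/2-\gamma}{1-2\gamma}=1.$$
So $Z$ is a supermartingale starting at one.

Failure requires the removal of all strong candidates, which gives $Z\ge e^{hg}$. By Markov's inequality,
$$\mathbb P(\text{failure})\le\mathbb Ee^{-hg}\le\exp\big(-pN(1-e^{-h})\big).$$
To finish, use $N\ge4\gamma^2T/(h+4h^2)-1$, $e^{p(1-e^{-h})}\le2$, and
$$\frac{1-e^{-h}}{h+4h^2}\ge\frac{1-h/2}{1+4h}\ge\frac1{1+6h}.\qquad\square$$

**Proof of Theorem 3.2.** Let two answers $a,b$ be equally likely. In instance $a$, the answer $a$ is correct, and each candidate with that answer is strong with probability $2p$. Strong candidates beat incorrect ones with probability $1/2+\gamma$, and all other comparisons are fair. Define instance $b$ symmetrically. Let $\mathbb P_0$ be the law under which all comparisons are fair.

Extend the run, generating more candidates if needed, until there have been exactly $T$ comparisons between different answers. Let $W_i$ be the wealth of candidate $i$ computed from these comparisons. The likelihood ratio of the transcript in instance $a$, relative to $\mathbb P_0$, is
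$$\Lambda_a=\prod_{i:\,a_i=a}(1-2p+2pW_i)\ge\prod_{i:\,a_i=a}W_i^{2p},$$
by the weighted AM–GM inequality. The same holds for $b$.

With $\mathbb P_0$-probability at least $1/\sqrt{2T}$, each answer wins exactly $T/2$ times. On this event both likelihood ratios are at least $(1-4\gamma^2)^{pT}$. Every output is wrong in one of the two instances, so their failure probabilities sum to at least
$$\mathbb E_0\min(\Lambda_a,\Lambda_b)\ge(1-4\gamma^2)^{pT}/\sqrt{2T}.\qquad\square$$

### A.3 Proofs of Lemma 4.1 and Theorem 4.2

**Proof of Lemma 4.1.** Encode verdicts as $\pm1$. Let $f(u)=\sin(\pi u/(2\gamma))$ for $|u|\le\gamma$, and $f(u)=\operatorname{sign}(u)$ otherwise. Then $f$ is odd and $f'$ is $3\gamma^{-2}$-Lipschitz.

Let $U_\ell$ be the mean of $2^\ell K$ verdicts. For $\ell\ge1$, let $U',U''$ be the means of the two halves of these verdicts. Define
$$\Delta_0=f(U_0),\qquad \Delta_\ell=f(U_\ell)-\tfrac12\big(f(U')+f(U'')\big).$$
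For $\ell\ge1$ we have $|\Delta_\ell|\le\frac{3}{8\gamma^2}(U'-U'')^2$. The difference $U'-U''$ averages $2^{\ell-1}K$ independent symmetric variables in $[-2,2]$, so its fourth moment is at most $192\gamma^44^{-\ell}$. Thus $\mathbb E\Delta_\ell^2\le27\cdot4^{-\ell}$, and this also holds for $\ell=0$.

Let $L$ be the least integer with $2^L\ge2\log(2/\varepsilon)$. Draw $\ell\ge0$ with probability $q_\ell=2\cdot3^{-\ell-1}$. Return $X=\Delta_\ell/q_\ell$ if $\ell\le L$. Otherwise return $0$ without comparing.

The mean telescopes to $A=\mathbb Ef(U_L)$, which is skew-symmetric and lies in $[-1,1]$. For a strong solution against an incorrect one, the verdicts have mean at least $2\gamma$. Hoeffding's inequality gives $\mathbb P(U_L<\gamma)\le\varepsilon/2$, so $A\ge1-\varepsilon$. Next,
$$\mathbb EX^2\le\sum_{\ell\ge0}\frac{27\cdot4^{-\ell}}{q_\ell}=162,\qquad |X|\le3^{L+1}\le48\log^2\frac2\varepsilon\le\frac1{2\varepsilon}.$$
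The expected cost is at most $\sum_\ell q_\ell2^\ell K=2K$, and the maximum cost is $2^LK\le4K\log(2/\varepsilon)$. $\square$

**Proof of Theorem 4.2.** By enlarging $C$, we may assume $\varepsilon\le10^{-4}$. The number of calls is at most $N+3KR\le16/(p\gamma^2\varepsilon^2)=T$.

The cost of a round has conditional mean at most $2K$ and conditional variance at most $8K^2\log(2/\varepsilon)$. By Chebyshev's inequality, the run stops early with probability at most $8\log(2/\varepsilon)/R=O(\varepsilon)$. It therefore suffices to analyze the run without early stopping.

Condition on the candidates, and define
$$\Psi(G)=\min_{\lambda>\max_iG_i}\Big\{\lambda+\sum_i\frac{\eta_i}{\lambda-G_i}\Big\}\ \ge\ \max_iG_i .$$
The minimizer is the $\lambda$ used by the algorithm. Since $\sum_{i\ge1}p/(1+pi)^2\le1$, taking $\lambda=0$ shows that initially $\Psi\le1/(p\varepsilon)$. The same estimate and Cauchy–Schwarz give
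$$\Phi=\sum_i\sqrt{\sigma_i/\eta_i}\le\Big(\sum_i1/\eta_i\Big)^{1/2}\le\varepsilon .$$

With $\lambda$ held fixed, an update replaces $u_i$ by $u_i(1-\Phi X)$, where $|\Phi X|\le1/2$. So $\Psi$ increases by at most $(\eta_i/u_i)(\Phi X+2\Phi^2X^2)$. Averaging over $i$, $j$ and $X$, its expected increase is at most
$$\sum_{i,j}\sigma_i\sigma_jA(y_i,y_j)+324\,\Phi\le324\,\varepsilon,$$
because $A$ is skew-symmetric.

Suppose that some candidate is strong, and let $s$ be the first such index. The expected increase of $G_s$ in a round is $\sum_j\sigma_jA(y_s,y_j)$. For the output $\hat y$ and the final ratings, we obtain
$$R\,\mathbb EA(y_s,\hat y)-b_s=\mathbb EG_s\le\mathbb E\Psi\le\frac1{p\varepsilon}+324\,\varepsilon R.$$
Also $A(y_s,\hat y)\ge2\cdot\mathbf 1\{\hat y\text{ is incorrect}\}-1-\varepsilon$. Hence the conditional failure probability is at most
$$\frac12+\frac\varepsilon2\big(326+(1+ps)^4\big).$$

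Finally, the first $r$ candidates contain no strong one with probability at most $e^{-pr}$. So $(1+ps)^4$ has bounded expectation, and $s$ fails to exist with probability at most $\varepsilon$. $\square$

### A.4 Proof of Theorem 4.3

We use Burkholder's inequality [18] in the following form. If a martingale starts at zero, ends at $Z$, and has sum of squared increments $[Z]$, then $\mathbb EZ^4$ and $\mathbb E([Z]^2)$ agree up to absolute constant factors.

**The instances.** Let $n$ be the largest odd integer at most $1/(2p)$. Put $\beta=1/4000$ and $\alpha=\beta/20$, and let $\kappa>0$ be a sufficiently small absolute constant. Set
$$\varepsilon=\frac{\kappa}{\sqrt{p\gamma^2T}},\qquad m=\frac{32\log n}{\varepsilon^2},\qquad\rho=\frac mn,\qquad h=\lfloor\beta m\rfloor .$$
Asymptotic notation refers to $p\to0$, uniformly in $\gamma$ and $T$. The hypotheses give
$$\kappa(3n)^{-1/6}\le\varepsilon\le\kappa,\qquad T=O(n^{4/3}),\qquad\gamma^2\varepsilon^2T\le3\kappa^2n,\qquad\rho=o(1).$$

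The generator is uniform on $n$ *rows* $r_i$ and $n$ *columns* $c_j$, each its own answer. The judge has $\mathbb P(y\succ y')=\frac12+\gamma M(y,y')$, where $M$ is skew-symmetric with entries $\pm1$ off the diagonal. On the rows, and also on the columns, $M$ is a fixed regular tournament.

Mark each row independently with probability $\rho$, and let $S$ be the set of marked indices. Choose a column index $z$ uniformly. Given $S$ and $z$, the entries $M_{ij}=M(r_i,c_j)$ are independent, with
$$\mathbb EM_{ij}=\begin{cases}+\varepsilon&\text{if } i\in S\text{ and } j\ne z,\\-\varepsilon&\text{otherwise.}\end{cases}$$

With probability $1/2$, let $s=c_z$. Otherwise let $s$ be a uniform marked row, or $c_z$ if $S$ is empty. Declare $s$ strong, and declare $y$ incorrect exactly when $M(s,y)=1$. Every such instance satisfies Assumption 2.1 with $k=\infty$.

Give the algorithm all $2n$ solutions. By averaging, we may assume that it is deterministic. Its output $w$ depends only on the verdicts, and
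$$\mathbb P(\text{failure})=\tfrac12\big(1+\mathbb EM(s,w)-\mathbb P(s=w)\big).\tag{1}$$

Write $\mathbb P_j$ for the law given $z=j$. Write $\mathbb P_0$ for the law with no exceptional column, under which marked rows have mean $+\varepsilon$ everywhere. An entry $(i,j)$ is *queried* if $r_i$ and $c_j$ are ever compared, and it is *marked* if $i\in S$. Let $E_j$ be the event that at most $h$ marked entries of column $j$ are queried.

**Step 1: few marked entries of a typical column are queried.** We claim that
$$\frac1n\sum_j\mathbb P_0(E_j^c)=O(n^{-2/3}).\tag{2}$$

Work under $\mathbb P_0$. Let $\Lambda_i$ be the likelihood ratio, marked against unmarked, of the verdicts so far between $r_i$ and the columns. One verdict changes $\log\Lambda_i$ by at most $d=20\gamma\varepsilon$. To see this, put $a=\operatorname{artanh}\varepsilon$.

- If $\gamma\le1/4$, the posterior means of the queried entry under the two hypotheses have the form $\tanh(x\pm a)$. The two probabilities of any verdict therefore differ by at most $2\gamma a$, and both are at least $1/4$.
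- If $\gamma>1/4$, the likelihood ratio of all verdicts on one entry always lies in $[e^{-2a},e^{2a}]$. The change is then at most $4a\le d$.

Call row $i$ *suspicious* once $\Lambda_i>2$, and freeze $\Lambda_i$ at that time. Then $\Lambda_i\le3$ always.

Given $S$, each $\Lambda_i$ with $i\notin S$ is a martingale with increments at most $3d$ in absolute value. So one comparison changes
$$Q=\sum_{i\notin S}(\Lambda_i-1)^2$$
by a martingale increment of size at most $6d$, plus a term at most $9d^2$. For small $\kappa$ we have $9d^2T\le\alpha n/4$. Azuma's inequality gives $Q\le\alpha n/2$ at the end, except with probability $e^{-\Omega(n)}$.

Each suspicious unmarked row contributes at least one to $Q$. Also $|S|\le\alpha n/2$ except with probability $e^{-\Omega(n)}$. Outside these exceptional events, at most $\alpha n$ rows are suspicious.

Now fix $j$. Let an observer see the verdicts, and uncover the mark of row $i$ as soon as that row becomes suspicious or the entry $(i,j)$ is queried. The likelihood factorizes over rows. Hence each newly uncovered row is marked with conditional probability
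$$\frac{\rho\Lambda_i}{1-\rho+\rho\Lambda_i}\le3\rho.$$
The number of marks among the first $\lfloor2\alpha n\rfloor$ uncovered rows is therefore dominated by a binomial variable of mean at most $0.3\beta m$. It exceeds $\beta m$ with probability at most $(0.3e)^{\beta m}\le1/n$, for small $\kappa$.

Thus, outside an event of probability $O(1/n)$, the event $E_j^c$ requires more than $\alpha n$ queried entries in column $j$. At most $T/(\alpha n)=O(n^{1/3})$ columns can have that many. This proves (2).

**Step 2: the output cannot exploit the exceptional column.** Put
$$\xi_j(y)=M(c_j,y)-\varepsilon\mathbf 1\{y\text{ is a row}\}.$$
We claim that
$$|\mathbb E\,\xi_z(w)|+\mathbb P(w=c_z)=O(n^{-1/5})=o(\varepsilon).\tag{3}$$

Use the larger filtration that reveals $S$ at the start and reveals $M_{ij}$ when it is first queried. In each column, call an entry *counted* if it is a queried unmarked entry, or one of the first $h$ queried marked entries. Define
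$$H_j=\prod_{i\in S:\ (i,j)\text{ counted}}\frac{1-\varepsilon M_{ij}}{1+\varepsilon M_{ij}}.$$
This is a mean-one $\mathbb P_0$-martingale. On $E_j$, its final value equals $d\mathbb P_j/d\mathbb P_0$.

Each factor has fourth moment $\sqrt{1-\varepsilon^2}\cosh(7a)\le e^{25\varepsilon^2}$. Therefore
$$\mathbb E_0H_j^4\le e^{25\varepsilon^2h}\le n^{1/5}.\tag{4}$$
Since $\mathbb E_0H_j=1$, we have $\mathbb P_j(E_j^c)=\mathbb E_0[H_j\mathbf 1_{E_j^c}]$. Hölder's inequality, (2) and (4) give
$$\mathbb P(E_z^c)=O\big(n^{1/20}\cdot n^{-1/2}\big).\tag{5}$$
It follows that
$$\mathbb P(w=c_z)\le\mathbb P(E_z^c)+\tfrac1n\mathbb E_0\max_jH_j\le\mathbb P(E_z^c)+n^{-7/10}=O(n^{-1/5}).$$

For a column $y$, put $Z_j^y=H_j\xi_j(y)$. For a row $y=r_i$, put $Z_j^y=H_j\xi_j(y)\mathbf 1\{(i,j)\text{ counted}\}$.

Under $\mathbb P_j$, each $\xi_j(r_i)$ has mean zero, and it keeps conditional mean zero as long as $(i,j)$ is unqueried. Changing measure on $E_j$ and using $|\xi_j|\le2$ on its complement gives
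$$|\mathbb E_j\xi_j(w)-\mathbb E_0Z_j^w|\le4\,\mathbb P_j(E_j^c).$$
Averaging over $j$,
$$|\mathbb E\,\xi_z(w)|\le4\,\mathbb P(E_z^c)+\frac1n\,\mathbb E_0\max_y\Big|\sum_jZ_j^y\Big|.\tag{6}$$

For fixed $y$, each $Z_j^y$ evolves as a $\mathbb P_0$-martingale. For a column $y$ it is a constant multiple of $H_j$. For a row $r_i$ it is zero until $(i,j)$ is counted. At that step its conditional mean is a multiple of $\mathbb E_j\xi_j(r_i)=0$, and afterwards it is multiplied by mean-one factors.

The initial values sum to zero over $j$, because the tournament on the columns is regular. At most one of the $n$ martingales moves at each step, so their squared increments add. Burkholder's inequality in both directions, Cauchy–Schwarz and (4) give
$$\mathbb E_0\Big(\sum_jZ_j^y\Big)^4\le C_1\,n\sum_j\mathbb E_0\big([Z_j^y]^2\big)\le C_2\,n^{2+1/5}.$$
Summing over the $2n$ choices of $y$ and taking fourth roots bounds the last term of (6) by $O(n^{-1/5})$. With (5), this proves (3).

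**Step 3: every output is at a disadvantage.** Let $\bar M(y)$ be the average of $M(r_i,y)$ over $i\in S$. With probability $1-O(1/n)$, all of the following hold:

- $|S|\ge m/2$;
- $\bar M(y)\ge-\varepsilon/2$ for every row $y$;
- $\bar M(y)\ge\varepsilon/2$ for every column $y\ne c_z$.

The first is a Chernoff bound. Given $|S|\ge m/2$, each of the other inequalities fails with probability at most $e^{-m\varepsilon^2/16}=n^{-2}$, by Hoeffding's inequality. For rows we use its version for sampling without replacement, together with the regularity of the row tournament.

Let $q$ be the probability that $w$ is a row. These bounds and (3) give
$$\mathbb EM(s,w)\ge\frac12\,q\varepsilon+\frac12\Big(-\frac{q\varepsilon}2+\frac{(1-q)\varepsilon}2\Big)-o(\varepsilon)=\frac\varepsilon4-o(\varepsilon).$$
Also $\mathbb P(s=w)\le\mathbb P(w=c_z)+2/m+O(1/n)=o(\varepsilon)$.

By (1), for small $p$ the average failure probability is at least $1/2+\varepsilon/10$. Some instance has at least this failure probability, so the theorem holds with $c=\kappa/10$. $\square$

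## B An example for understanding the assumption

Take three solutions $A,B,C$, generated with probabilities $0.05$, $0.55$ and $0.40$. The solutions $A$ and $C$ share the correct answer, and $B$ is incorrect. The judge is deterministic, with $A\succ B\succ C\succ A$. Assumption 2.1 holds with $k=1$ and $\mathcal Y_{\rm cs}=\{A\}$, so the ruin-style algorithm fails with exponentially small probability.

**Majority voting and the league.** Majority voting converges to $B$. The average win rates of $A,B,C$ are $0.575$, $0.675$ and $0.25$. By Hoeffding's inequality, the league of [1] also converges to $B$ when $N\to\infty$ and $K/\log N\to\infty$.

**The knockout.** For every $K$, one round maps the distribution $(a,b,c)$ of a surviving candidate to
$$\big(a(a+2b),\ b(b+2c),\ c(c+2a)\big).$$
The three multipliers sum to $3$. By AM–GM, the product $abc$ strictly decreases at every interior point other than the center. It starts below $1/27$, so the set $\Omega$ of limit points lies on the boundary. This set is closed and forward invariant, and every boundary orbit converges to a vertex. Hence $\Omega$ contains a vertex.

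Suppose that $C\in\Omega$. While $c\ge3/4$, the positive coordinate $b$ grows by a factor of at least $3/2$ per round, and $a$ decreases. So each close approach to $C$ is followed by a point with $c<3/4$ and $a$ no larger than before. Thus $\Omega$ contains a point with $a=0$ and $b\ge1/4$, whose orbit converges to $B$.

By cyclic symmetry, $\Omega$ contains all three vertices. In particular, the success probability of the knockout has limit inferior zero as $N\to\infty$.
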